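# CONVEX FUNCTIONS WHOSE GRADIENTS OBEY THE MEAN VALUE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dorn's proof of converse duality applies the mean value theorem, with a single intermediate point, to the gradient of the conjugate objective function. It is shown that in two variables every uniformly convex function with bounded continuous third derivatives is a $C^2$ limit of convex functions for which this step is exact on all short segments. Their Hessians are Hölder continuous of every order below $1/2$.

In every dimension $n\ge2$ there are convex functions of this regularity for which the step is exact on all segments, other than the obvious ones (cubics, and quadratics plus a function of one linear form). For orders above $1/2$ only the obvious ones remain.

## TABLE OF CONTENTS

1. Introduction
2. Notation
3. Plane Curves
4. An Oscillating Function
5. Reduction of the Defect
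6. The Inverse Gradient of a Convex Program
7. A Mean Value Theorem for Gradients
8. Remarks
9. Example

Bibliography

## 1. Introduction.

The converse half of the duality theorem in [1] is proved by applying the mean value theorem to the solution $u(y)$ of $\nabla f(u)=y$. Each component of $u$ has in general its own intermediate point, and the step fails even for the example which closes [1]. The duality theorem is easily saved (Section 8). The question taken up here is for which convex functions the step is nevertheless correct.

The answer depends on the Hölder order of the Jacobian of $u$, and changes at $1/2$. The main result is a construction below that order. In two variables it corrects a given function so that the identity becomes exact, by a change in the Hessian proportional to the original error. A converse shows that the order cannot be raised above $1/2$.

For general vector functions McLeod [2] replaces the single value of the derivative by a convex combination of several. The same misuse in statistics is discussed in [3], and the scalar problem with a prescribed intermediate point in [4]. The closest construction known to the author is Paszkiewicz's Peano curve with convex subarcs [5], whose integral obeys the mean value theorem. That is a function of one variable, whereas here the derivative must be a Hessian and the identity must hold along all lines at once.

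The device of adding ever faster corrugations is due to Nash [6], and the passage to Hölder estimates follows [7]. The converse is related to the study of maps taking lines to plane curves [8], and uses a smoothing argument in the manner of Járai [9].

## 2. Notation.

Vectors are columns, a prime marks a transpose, and a dot marks differentiation with respect to a scalar. Put
$$\|g\|_m=\sup|D^mg|,\qquad [g]_\alpha=\sup_{y\ne z}\frac{|\nabla^2g(y)-\nabla^2g(z)|}{|y-z|^\alpha},$$
with Euclidean operator norms. For functions on the whole space,
$$[g]_\alpha\le 2\|g\|_2^{1-\alpha}\|g\|_3^{\alpha}.\tag{2.1}$$
Hölder continuity, when stated in words, is meant locally. A function is uniformly convex if its Hessian exceeds a positive multiple of the identity. The letter $C$ denotes absolute constants, which may change from line to line.

Let $I=[y_0,y_1]$ be a segment of length $|I|>0$ and direction $d=(y_1-y_0)/|I|$. The mean of $\nabla^2g(y)d$ over $I$ is
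$$m_I(g)=\frac{\nabla g(y_1)-\nabla g(y_0)}{|I|}.$$
The *defect* of $g$ on $I$ is
$$e_I(g)=\min_{y\in I}|\nabla^2g(y)d-m_I(g)|.$$
It vanishes exactly when $\nabla g$ obeys the mean value theorem on $I$. It is unchanged when a quadratic is added to $g$. For $0<\delta\le\infty$, let $e_\delta(g)$ be the supremum of $e_I(g)$ over segments with $|I|\le\delta$. Then
$$|e_I(g)-e_I(h)|\le2\|g-h\|_2,\qquad e_\delta(g)\le\delta\|g\|_3\quad(\delta<\infty).\tag{2.2}$$

## 3. Plane Curves.

The following lemma is needed only for the converse.

**Lemma 1.** Let $\gamma$ be a continuous plane curve, defined on an open interval, whose image has no interior point. If the mean of $\gamma$ over every compact subinterval belongs to the image, then the image lies on a straight line.

**Proof.** Let $m(s,t)$ be the mean between $s$ and $t$, where $s\ne t$. Its partial derivatives are nonzero multiples of $m-\gamma(s)$ and $\gamma(t)-m$. These must be linearly dependent, since otherwise the values of $m$ would fill an open set.

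Fix $s$ and put $F(t)=\int_s^t(\gamma-\gamma(s))$. Then $F$ and $\dot F$ are dependent. On each interval where $F\ne0$ the direction of $F$ is therefore constant, and $\gamma$ stays on one line through $\gamma(s)$. At a non-isolated zero of $F$ one has $\gamma(t)=\gamma(s)$, and the isolated zeros are countable. Thus, for every $s$, the image is covered by countably many lines through $\gamma(s)$.

Unless it is a point, the image is uncountable, so some line $\ell$ contains uncountably many of its points. For any $s$, two of these lie on one line through $\gamma(s)$, and that line is $\ell$. ∎

## 4. An Oscillating Function.

In this section and the next the dimension is two. Fix radii
$$0.48=r_1<r_2<r_3<r_4<\tfrac12,$$
and let $B_r$ be the closed disc of radius $r$ about the origin.

Let $\beta$ be a smooth function equal to $0$ on $[0,r_1]$ and to $\pi$ on $[r_2,\infty)$. With $\beta$ evaluated at $|y|$, put
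$$a=(\cos\beta,\sin\beta)',\qquad \tilde a=(-\sin\beta,\cos\beta)',\qquad\theta(y)=y'a.$$
Then $\nabla\theta=a+\dot\beta\,(y'\tilde a)\,y/|y|$. If $\tilde a'\nabla\theta=0$, the second term vanishes and $\nabla\theta=a$. Hence $\nabla\theta$ is never zero. It equals $(1,0)'$ on $B_{r_1}$ and $-(1,0)'$ for $|y|\ge r_2$, so $|\nabla\theta|\ge c_0>0$ everywhere.

Let $\chi$ be smooth, equal to $1$ in a neighborhood of $B_{r_2}$, and zero outside $B_{r_3}$. For $\omega\ge1$ define
$$\psi_\omega=-\omega^{-2}\chi\cos(\omega\theta).$$
Differentiation gives
$$\|\psi_\omega\|_m\le C\omega^{m-2}\quad(0\le m\le3),\qquad
|\nabla^2\psi_\omega-\chi\cos(\omega\theta)\nabla\theta\,\nabla\theta'|\le C/\omega.\tag{4.1}$$

**Lemma 2.** (a) $e_I(\psi_\omega)\le C/\omega$ for every segment $I$.

(b) Suppose that $I$ meets $B_{r_1}$ and is not contained in $B_{r_3}$. Let $0<\kappa\le1$, and let $w$ satisfy
$$0<|w|\le c_0^2\kappa,\qquad |w'd|\ge\kappa|w|.$$
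Then at some point $y$ of $I\cap B_{r_3}$,
$$|\nabla^2\psi_\omega(y)d-w|\le C/(\omega\kappa^2).$$

**Proof.** (a) Write $\nabla\psi_\omega=\lambda\nabla\theta+E$, where
$$\lambda=\omega^{-1}\chi\sin(\omega\theta),\qquad E=-\omega^{-2}\cos(\omega\theta)\nabla\chi.$$
Both $|\lambda|$ and $|DE|$ are at most $C/\omega$. By the scalar mean value theorem there is $y^*\in I$ at which $\partial_d\lambda$ equals its mean over $I$. Put $\nu=\nabla\theta(y^*)$ and
$$F=\nabla\psi_\omega-\lambda\nu=\lambda(\nabla\theta-\nu)+E.$$
Then
$$\nabla^2\psi_\omega(y^*)d-m_I(\psi_\omega)=\partial_dF(y^*)-\frac{F(y_1)-F(y_0)}{|I|}.$$
Since $\nabla\theta$ is Lipschitz and equals $\nu$ at $y^*$, each term on the right is at most $C/\omega$.

(b) Let $C_1$ be a large absolute constant. If $\omega\kappa^2\le C_1$, any point of $I\cap B_{r_1}$ will do, by (4.1). Assume therefore that $\omega\kappa^2>C_1$.

Travel along $I$ from $B_{r_1}$ to the outside of $B_{r_3}$. The vector $\nabla\theta$ is reversed on the way, so at some $y^*\in B_{r_2}$ the vector $\nu=\nabla\theta(y^*)$ is parallel to $w$. Thus $|\nu'd|\ge c_0\kappa$, and
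$$w=t\,(\nu'd)\,\nu\quad\text{with }|t|\le1.$$

Continue from $y^*$ through the distance $\tau=4\pi/(c_0\kappa\omega)$. If $C_1$ is large enough, this piece lies in $I$, and on it $\chi=1$ and $|\nabla\theta-\nu|\le C\tau\le c_0\kappa/2$. The phase $\omega\theta$ then changes by at least $2\pi$, so $\cos(\omega\theta)=t$ somewhere on the piece. At that point (4.1) gives
$$|\nabla^2\psi_\omega d-w|\le C\tau+C/\omega\le C/(\omega\kappa^2).\qquad∎$$

## 5. Reduction of the Defect.

The next lemma divides the defect by a large factor and multiplies the third derivatives by nearly the same factor. This balance produces the exponent $1/2$.

An oscillation laid over a varying Hessian can create new defects along lines nearly parallel to its crests. The function is therefore first made exactly quadratic on discs of many sizes, and oscillations are placed only inside them.

**Lemma 3.** There are absolute constants $s,N_0>0$ with the following property. Let $g\in C^3(\mathbb R^2)$ satisfy $\|g\|_3\le V$ and $e_\delta(g)\le\varepsilon$, where $0<V,\varepsilon<\infty$. For every integer $N\ge N_0$ there is $\tilde g\in C^3(\mathbb R^2)$ with
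$$e_\delta(\tilde g)\le2^{sN-N^2}\varepsilon,\qquad\|\tilde g\|_3\le2^{sN+N^2}V,\tag{5.1}$$
$$\|\tilde g-g\|_m\le2^{sN}\varepsilon\,(\varepsilon/V)^{2-m}\qquad(m=0,1,2).\tag{5.2}$$

**Proof.** Replace $g(y)$ by $g(\lambda y)/(\varepsilon\lambda^2)$, where $\lambda=\varepsilon/V$, and $\delta$ by $\delta/\lambda$. It may then be assumed that $\varepsilon=V=1$. Put
$$K=2^N,\qquad R_j=K^{-j}\quad(0\le j\le N),$$
so that $R_N=2^{-N^2}$. Throughout, $N$ exceeds a suitable absolute constant.

*The discs.* Let $\Lambda$ be the triangular lattice of unit spacing. Every segment of length $3$ comes within $r_1$ of $\Lambda$. Otherwise it would cross the lattice triangle containing its midpoint from one side to another, at points within $0.02$ of the midpoints of those sides. Halfway between these points it would be within $\sqrt3/4+0.02<r_1$ of the common vertex, a contradiction. Applying this to both ends of a longer segment gives:

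(5.3) Every segment of length $8$ comes within $r_1$ of two distinct points of $\Lambda$ which are less than $9$ apart.

Number the cosets of $10\Lambda$ from $1$ to $100$. The two points in (5.3) have different numbers. For $z\in R_j\Lambda$, let $k(z)$ be the number of the coset containing $z/R_j$.

Discs of ranks $j=0,\dots,N$ are now selected in turn. Let $P_{j-1}$ be the union of those of lower rank, with $P_{-1}$ empty. The closed disc $D_z$ with center $z\in R_j\Lambda$ and radius $r_4R_j$ is selected if $z$ is at distance at least $2R_j$ from $P_{j-1}$. Any two selected discs of rank at most $j$ are then at least $(1-2r_4)R_j$ apart.

*Flattening.* Fix a smooth $\zeta$ equal to $1$ on $B_{r_4}$ and supported in the interior of $B_{1/2}$. Start with $G_{-1}=g$ and $V_{-1}=1$.

Suppose that $\|G_{j-1}\|_3\le V_{j-1}$. For each selected center $z$ of rank $j$, let $q_z$ be the second order Taylor polynomial of $G_{j-1}$ at $z$, increased by
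$$\tfrac{11}{2}\,k(z)V_{j-1}R_j\,|y-z|^2.$$
Summing over these centers, put
$$G_j=G_{j-1}+\sum_z\zeta\Big(\frac{y-z}{R_j}\Big)\,(q_z-G_{j-1}).$$
The terms have disjoint supports, and Taylor's formula gives
$$\|G_j-G_{j-1}\|_m\le CV_{j-1}R_j^{3-m}\qquad(0\le m\le3).$$
One may therefore take $V_j=C_2^{\,j+1}$ with an absolute constant $C_2\ge1$. Put $G=G_N$. There is an absolute $s_0\ge1$ such that, with $L=K^{s_0}$,
$$\|G\|_3\le L,\qquad\|G-g\|_m\le L\quad(m=0,1,2).\tag{5.4}$$

Later ranks do not disturb a selected disc, so $G=q_z$ on $D_z$. Denote its constant Hessian there by $H_z$. If $z,\bar z$ are distinct selected centers of rank $j$ less than $9R_j$ apart, then $k(z)\ne k(\bar z)$. Hence, for every unit vector $d$,
$$|d'(H_z-H_{\bar z})d|\ge(11-9)V_{j-1}R_j\ge2R_j.\tag{5.5}$$

*The oscillations.* For a selected center $z$ of rank $j$ put
$$M_j=L^7R_j,\qquad\omega_j=R_j/R_N,\qquad
\Psi_z(y)=M_jR_j^2\,\psi_{\omega_j}\Big(\frac{y-z}{R_j}\Big).$$
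Note that $M_j/\omega_j=L^7R_N$ for every $j$. By (4.1),
$$\|\Psi_z\|_m\le CL^7R_jR_N^{2-m}\qquad(0\le m\le3).\tag{5.6}$$
Let $\Psi$ be the sum of all the $\Psi_z$, and put $\tilde g=G+\Psi$. The supports are disjoint, so (5.4) and (5.6) give
$$\|\tilde g-g\|_m\le L^{14}\quad(m\le2),\qquad\|\tilde g\|_3\le L^{14}/R_N.$$
The lemma will follow, with $s=14s_0$, once it is shown that
$$e_I(\tilde g)\le CL^{13}R_N\quad\text{whenever }|I|\le\delta.\tag{5.7}$$

*The defect.* If $I$ lies in a selected disc, then $G$ is quadratic there, and Lemma 2(a) gives $e_I(\tilde g)\le CL^7R_N$.

Assume from now on that $I$ lies in no selected disc. At an end point of $I$, either $\nabla\Psi=0$ or the point belongs to the support of some $\Psi_z$ of rank $j$. In the latter case $|I|\ge(r_4-r_3)R_j$. Thus (5.6) gives
$$|m_I(\Psi)|\le CL^7R_N.\tag{5.8}$$

Call $I$ *free at rank $j$* if it contains a segment of length $8R_j$ at distance at least $3R_j$ from $P_{j-1}$. The following will be used twice.

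(5.9) If $I$ is not free at rank $j$, any two values of $\nabla^2G$ on $I$ differ by at most $22LR_j$.

This is clear from (5.4) when $|I|<8R_j$. Otherwise every point of $I$ is within $11R_j$ of $P_{j-1}$. The discs of $P_{j-1}$ are at least $(1-2r_4)KR_j>22R_j$ apart. Being connected, $I$ lies within $11R_j$ of a single one of them. Since $\nabla^2G$ is constant on that disc, (5.9) follows from (5.4).

Suppose first that $I$ is not free at rank $N$. The selected discs are disjoint and locally finite, so $I$ has a point $y$ outside all of them. There $\nabla^2\Psi=0$, and (5.8) and (5.9) give
$$|\nabla^2\tilde g(y)d-m_I(\tilde g)|\le22LR_N+CL^7R_N.$$
This proves (5.7) in that case.

Otherwise let $j$ be the least rank at which $I$ is free, and take a segment $J\subset I$ as in the definition. If $j=0$, choose $J$ to contain a point at which $|\nabla^2g\,d-m_I(g)|\le1$. This is possible because $P_{-1}$ is empty and $e_\delta(g)\le1$.

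By (5.3), $J$ comes within $r_1R_j$ of two distinct points of $R_j\Lambda$ less than $9R_j$ apart. Both are at distance more than $2R_j$ from $P_{j-1}$, so both are selected centers. For either center $z$ put
$$w_z=m_I(G)-H_zd.$$
The matrix $H_z$ is a value of $\nabla^2G$ on $J$. If $j\ge1$, then (5.9) at rank $j-1$ gives $|w_z|\le22LKR_j$. If $j=0$, the choice of $J$ and (5.4) give $|w_z|\le9+2L$. In both cases
$$|w_z|\le L^3R_j.$$
By (5.5), one of the two centers also satisfies
$$|w_z'd|\ge R_j.$$

For this center apply Lemma 2(b) to the segment $(I-z)/R_j$ and the vector $w_z/M_j$, with $\kappa=L^{-3}$. Its hypotheses hold because $|w_z|/M_j\le L^{-4}\le c_0^2\kappa$. There is thus a point $y\in I\cap D_z$ with
$$|\nabla^2\Psi_z(y)d-w_z|\le CL^6M_j/\omega_j=CL^{13}R_N.$$
At this point $\nabla^2\tilde g=H_z+\nabla^2\Psi_z$, so the left member equals $|\nabla^2\tilde g(y)d-m_I(G)|$. Together with (5.8) this proves (5.7). ∎

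## 6. The Inverse Gradient of a Convex Program.

The programs of [1] minimize $f(x)+p'x$ subject to $Ax\ge b$, $x\ge0$, with $f$ convex and continuously differentiable. The dual maximizes
$$f(u)-u'\nabla f(u)+b'v$$
subject to $A'v-\nabla f(u)\le p$, $v\ge0$.

Suppose that $\nabla f(u)=y$ has a continuously differentiable solution $u(y)$ on an open convex set $\Omega\subset\mathbb R^n$. (In [1], $\Omega=\mathbb R^n$ and only differentiability is required.) The function
$$h(y)=y'u(y)-f(u(y))$$
is the conjugate of $f$, and the dual objective is $b'v-h(y)$. The chain rule gives $\nabla h=u$, so the Jacobian of $u$ is the Hessian $H=\nabla^2h$. Conversely, every uniformly convex $h\in C^2(\mathbb R^n)$ arises in this way from its own conjugate.

The step between equations (6.20) and (6.21) of the report [1] is, after correction of a sign,
$$u(y_1)-u(y_0)=H(y_0+\rho[y_1-y_0])\,(y_1-y_0)\quad\text{for some }0\le\rho\le1.\tag{6.1}$$
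It is needed there only for $y_1$ close to $y_0$. It says that $e_I(h)=0$ for $I=[y_0,y_1]$.

Call $h$ *elementary* if it is a polynomial of degree at most three, or if
$$h(y)=q(y)+\varphi(a'y)\tag{6.2}$$
with $a\ne0$ and $q$ a polynomial of degree at most two. Elementary functions of class $C^2$ satisfy (6.1). In the first case take $\rho=1/2$, and in the second apply the scalar mean value theorem to $\dot\varphi$.

The form (6.2) holds exactly when $e'u$ is affine for every $e\perp a$. This is seen by subtracting the second order Taylor polynomial of $h$ at any point.

## 7. A Mean Value Theorem for Gradients.

**Theorem:** (i) Let $g\in C^3(\mathbb R^2)$ satisfy $\|g\|_3\le V$ and $e_\delta(g)\le\varepsilon$, where $0<V,\varepsilon<\infty$ and $0<\delta\le\infty$. Then there is $h\in C^2(\mathbb R^2)$ which satisfies (6.1) whenever $|y_1-y_0|\le\delta$, and for which
$$\|h-g\|_m\le C_*\,\varepsilon\,(\varepsilon/V)^{2-m}\qquad(m=0,1,2),\tag{7.1}$$
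$$[h-g]_\alpha\le C_\alpha\,\varepsilon^{1-\alpha}V^\alpha\qquad\text{for every }0<\alpha<\tfrac12.\tag{7.2}$$
Here $C_*$ is absolute and $C_\alpha$ depends only on $\alpha$.

(ii) Let $g\in C^3(\mathbb R^2)$ be uniformly convex with $\|g\|_3<\infty$. For all small $\delta$ there are uniformly convex functions $h_\delta\in C^2(\mathbb R^2)$ which satisfy (6.1) on all segments of length at most $\delta$. As $\delta\to0$, the quantities $\|h_\delta-g\|_m$ for $m\le2$ and $[h_\delta-g]_\alpha$ for $0<\alpha<1/2$ tend to zero.

(iii) For every $n\ge2$ there is a uniformly convex $h\in C^2(\mathbb R^n)$ which is not elementary, satisfies (6.1) for all $y_0,y_1$, and has $[h]_\alpha<\infty$ for every $0<\alpha<1/2$.

(iv) Conversely, let $\Omega\subset\mathbb R^n$ be open and convex, and let $h\in C^2(\Omega)$ have a Hessian which is Hölder continuous of some order $\alpha>1/2$. If (6.1) holds for all $y_0,y_1\in\Omega$, then $h$ is elementary. When $\Omega=\mathbb R^n$, it suffices that (6.1) hold on all segments shorter than some fixed positive length.

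**Proof:** (i) Take $N_0$ to be an integer. Start with $g_0=g$, $\varepsilon_0=\varepsilon$, $V_0=V$, and obtain $g_{k+1}$ from $g_k$ by Lemma 3 with $N=N_k=N_0+k$. The bounds for the defect and the third derivatives evolve by
$$\varepsilon_{k+1}=2^{sN_k-N_k^2}\varepsilon_k,\qquad V_{k+1}=2^{sN_k+N_k^2}V_k.$$
Hence $\varepsilon_k/V_k\le\varepsilon/V$ and, with absolute implied constants,
$$\varepsilon_k=2^{-k^3/3+O(1+k^2)}\varepsilon,\qquad V_k=2^{k^3/3+O(1+k^2)}V.$$
By (5.2), the differences $g_{k+1}-g_k$ are summable together with their first two derivatives. The limit $h$ satisfies (7.1).

Since $\|g_{k+1}-g_k\|_3\le V_k+V_{k+1}$, inequality (2.1) gives
$$[g_{k+1}-g_k]_\alpha\le2^{-(1-2\alpha)k^3/3+O(1+k^2)}\,\varepsilon^{1-\alpha}V^\alpha.$$
This is summable for $\alpha<1/2$, which proves (7.2). Finally, by (2.2),
$$e_\delta(h)\le\varepsilon_k+2\|h-g_k\|_2\to0.$$

(ii) Fix $V>\|g\|_3$. By (2.2), part (i) applies with $\varepsilon=V\delta$. It gives
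$$\|h_\delta-g\|_m\le C_*V\delta^{3-m},\qquad[h_\delta-g]_\alpha\le C_\alpha V\delta^{1-\alpha}.$$
The case $m=2$ shows that $h_\delta$ is uniformly convex for small $\delta$.

(iii) Write $y=(\xi,\eta)'$ and put
$$g=\tfrac12(\xi^2+\eta^2)+t(\cos\xi+\sin\eta),\qquad t=\frac1{2+4C_*}.$$
Then $e_\infty(g)\le2t$. Apply (i) with $\delta=\infty$, $\varepsilon=2t$ and a large $V$. The Hessian of $h$ differs from the identity by at most $t+2C_*t=1/2$, so $h$ is uniformly convex. Also $[h]_\alpha<\infty$ for $\alpha<1/2$.

For an elementary function, all second differences of the gradient along a given line are parallel. On the line $\xi=\eta$, the second differences of $\nabla g$ with step $\pi$ in $\xi$, centered at $\xi=0$ and $\xi=\pi/2$, are $(0,-4t)'$ and $(4t,0)'$. By (7.1), $\|h-g\|_1$ is as small as desired when $V$ is large. The corresponding differences of $\nabla h$ are then not parallel, and $h$ is not elementary.

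For $n>2$, add half the sum of the squares of the remaining coordinates.

(iv) Fix $y\in\Omega$ and $d\ne0$, and put $\gamma(t)=H(y+td)d$. Cutting a compact interval into $k$ equal parts covers its image by $k$ balls of radius $O(k^{-\alpha})$. Since $\alpha>1/2$, any two components of $\gamma$ trace a plane set of area zero. By (6.1) and Lemma 1, that set lies on a line.

Hence the span $S(y,d)$ of the vectors $\gamma(t)-\gamma(0)$ has dimension at most one. The function $u(y+td)$ is an affine function of $t$ plus a function with values in $S(y,d)$.

*First case.* Suppose that for some $y$ all the spaces $S(y,d)$ lie in one line $\mathbb Ra$. For $e\perp a$, the function $e'u$ then agrees with its linearization at $y$ along every line through $y$. It is therefore affine, and (6.2) holds.

*Second case.* Suppose that no such $y$ exists. It will first be shown that $u$ is infinitely differentiable.

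Fix $\bar y$, and choose $d_1,d_2$ for which $S(\bar y,d_1)$ and $S(\bar y,d_2)$ are distinct lines. For $i=1,2$ choose three distinct nonzero values of $t$ at which $u(\bar y+td_i)$ has a nonzero second divided difference. For $(y,d)$ near $(\bar y,d_i)$, let $v_i$ be the second divided difference of $u(y+td)$ at these values. Let $l_i$ be the value at $t=0$ of the linear interpolant at the first two of them. Then $v_i$ spans $S(y,d)$, which contains $u(y)-l_i$. Thus
$$Q_iu(y)=Q_il_i,\qquad Q_i=|v_i|^2\,\mathrm{Id}-v_iv_i'.$$

Integrate with respect to $d$ against a smooth probability density concentrated near $d_i$, and add the two equations. The result is
$$Q(y)u(y)=r(y),$$
where $Q$ is positive definite near $\bar y$. The entries of $Q$ and $r$ are linear combinations of integrals
$$J(y)=\int\phi(d)\prod_kU_k(y+t_kd)\,\mathrm dd.$$
Here $\phi$ is smooth with compact support, each $U_k$ is a component of $u$, and $t_k\ne0$.

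Suppose that $u\in C^m(\Omega)$, with $m\ge1$. A first derivative of $J$ is a sum of integrals in which one factor, say the $k$th, is differentiated. In such an integral take $z=y+t_kd$ as the variable of integration. The differentiated factor no longer depends on $y$, and the remaining factors are of class $C^m$ in $y$. Hence $J$ is of class $C^{m+1}$ near $\bar y$, and so is $u=Q^{-1}r$. Since $\bar y$ was arbitrary, induction gives $u\in C^\infty(\Omega)$.

Now fix $y$ and consider the forms
$$T(d)=D^3h(y)[d,d,d],\qquad U(d)=D^4h(y)[d,d,d,d].$$
The vectors $\dot\gamma(0)=\nabla T/3$ and $\ddot\gamma(0)=\nabla U/4$ lie in $S(y,d)$, and so are dependent. Euler's relation gives $3T\nabla U=4U\nabla T$.

If neither form is identically zero, it follows that $U^3=cT^4$ with $c\ne0$. By unique factorization, $T(d)=(a'd)^3$ for some $a\ne0$. Then $S(y,d)=\mathbb Ra$ when $a'd\ne0$, and by continuity $S(y,d)\subset\mathbb Ra$ for all $d$. This is the first case, which was excluded.

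Thus $D^4h=0$ wherever $D^3h\ne0$. The same is true in the interior of the set where $D^3h=0$. By continuity $D^4h$ vanishes identically, and $h$ has degree at most three.

*Short segments.* Let $\Omega=\mathbb R^n$, and suppose that (6.1) is known only on short segments. By the above, $h$ is elementary on every ball of some fixed radius. If on one ball it is a cubic not of the form (6.2), it is the same cubic on every overlapping ball, and hence everywhere.

Otherwise it has the form (6.2) on each ball. Let $E(y)$ be the space of vectors $e$ for which $e'u$ is affine near $y$. On a ball where (6.2) holds, $E(y)$ is $\mathbb R^n$ or $a^\perp$, and depends only on $a'y$. Consequently, if $E(y)=a^\perp$ at one point, the same holds on the whole hyperplane $y+a^\perp$. Nonparallel hyperplanes meet, so a single $a$ serves for all points. Then $e'u$ is affine for every $e\perp a$, and (6.2) holds throughout. ∎

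## 8. Remarks.

The duality theorem of [1] does not depend on (6.1). Since $\nabla h=u$,
$$h(y_0+k[y^*-y_0])-h(y_0)=k\,u(y_0)'(y^*-y_0)+o(k),$$
and this is all that the argument there requires.

By (2.2), any $h$ which satisfies (6.1) on segments of length at most $\delta$ has $\|h-g\|_2\ge e_\delta(g)/2$. For $g$ as in part (i), the distance in this seminorm from $g$ to the class of such functions therefore lies between $e_\delta(g)/2$ and $C_*e_\delta(g)$.

Part (iv) may be restated in terms of the objective function when $f$ and $u$ are defined on the whole space, as in [1]. Then $u$ is the inverse of $\nabla f$. A convex cubic on $\mathbb R^n$ is quadratic, so only (6.2) can occur. It gives $n-1$ independent relations $e'u(y)=\tilde e'y+\text{const}$, and the vectors $\tilde e$ are independent because $u$ is onto. Putting $y=\nabla f(x)$ shows that $f$ has affine derivatives in $n-1$ independent directions. The argument is reversible. Thus, when the Jacobian of $u$ is Hölder continuous of order above $1/2$, the step in [1] is valid exactly when $f$ is a quadratic plus a function of one linear form.

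Two questions are not settled here. One is the borderline order $\alpha=1/2$. The other is approximation when $n\ge3$, since parts (i) and (ii) are proved only in the plane.

## 9. Example

The example of [1] has $f(x)=-\log x_1-\log x_2$. With $y=(\xi,\eta)'$ in the negative quadrant,
$$u=(-1/\xi,\,-1/\eta)',\qquad h=-2-\log(-\xi)-\log(-\eta).$$
The optimum found there corresponds to $y=(-1,-1)'$.

Let $\lambda$ be the ratio of a coordinate of $y_1$ to the same coordinate of $y_0$. If $\lambda\ne1$, that component of (6.1) holds only for
$$\rho=\frac1{1+\sqrt\lambda}.$$
The two components agree on $\rho$ only when the two ratios are equal. So (6.1) fails on every segment, however short, unless it is parallel to an axis or lies on a ray from the origin.

Let $g$ be a uniformly convex function on the plane, with bounded continuous third derivatives, which agrees with $h$ on $[-2,-\frac12]^2$. Such a function is obtained by extending each logarithm separately.

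By part (ii), an arbitrarily small change of $g$ and its first two derivatives makes (6.1) exact on all sufficiently short segments. The new Hessian is Hölder continuous of every order below $1/2$.

No order above $1/2$ can be achieved. By part (iv) the approximating functions would be elementary, and by (2.2) their limit $g$ would then have zero defect on every segment.

## Bibliography

1. Dorn, W. S., A Duality Theorem for Convex Programs, AEC Report NYO-2878 (August 1959); IBM J. Res. Develop. 4 (1960), 407–413.

2. McLeod, R. M., Mean Value Theorems for Vector Valued Functions, Proc. Edinburgh Math. Soc. 14 (1965), 197–209.

3. Feng, C., Wang, H., Han, Y., Xia, Y., Tu, X. M., The Mean Value Theorem and Taylor's Expansion in Statistics, Amer. Statistician 67 (2013), 245–248.

4. Balogh, Z. M., Ibrogimov, O. O., Mityagin, B. S., Functional Equations and the Cauchy Mean Value Theorem, arXiv:1508.00329 (2015).

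5. Paszkiewicz, A., The Convex Peano Curve Does Exist, arXiv:2407.03016 (2024).

6. Nash, J., $C^1$ Isometric Imbeddings, Ann. of Math. 60 (1954), 383–396.

7. Conti, S., De Lellis, C., Székelyhidi, L., Jr., $h$-Principle and Rigidity for $C^{1,\alpha}$ Isometric Embeddings, Nonlinear Partial Differential Equations, Abel Symposia 7, Springer (2012), 83–116.

8. Timorin, V., Planarizations and Maps Taking Lines to Linear Webs of Conics, arXiv:1108.1612 (2011).

9. Járai, A., Regularity Properties of Functional Equations in Several Variables, Springer (2005).
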